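\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dv}{\operatorname{div}}

\title{A sharp criterion for ghost-point smoothing on curved Neumann boundaries,
with uniform multigrid convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $u-\Delta u=f$ with Neumann conditions on a smooth bounded domain of $\R^d$, $d\ge2$, embedded in a uniform Cartesian grid. For any consistent local ghost-point discretization, we prove that four properties are equivalent:
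(i) some local relaxation that updates each ghost value once per Gauss--Seidel sweep has the smoothing property in H\"older norms;
(ii) the scheme satisfies mesh-independent Schauder estimates;
(iii) local row combinations bring the ghost equations to positive type;
(iv) in the half-space problems obtained by magnifying the boundary, all nonnegative solutions are constant.
The last condition takes the place of the boundary Fourier symbol when the boundary is curved. If it holds, the W-cycle with sufficiently many smoothing steps and a sufficiently fine coarsest grid converges at a rate independent of the mesh and of the number of levels, without extra boundary sweeps. We verify the condition for the biquadratic Coco--Russo scheme on every smooth bounded planar domain. In general the ghost update combines several nearby residuals, on a stencil whose size is mesh-independent but not explicit.
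\end{abstract}

\section{Introduction}

Geometric multigrid (MG) solves discrete elliptic equations on rectangular grids at a cost proportional to the number of unknowns, and Local Fourier Analysis predicts its convergence factor~\cite{TOS}. A curved domain is often handled by embedding it in a Cartesian grid and imposing the boundary condition through ghost points~\cite{CR,Mittal}. No mesh has to be generated, but the matrix is in general neither symmetric nor of positive type, and its boundary rows vary irregularly from one ghost point to the next. Neumann conditions, which arise for the pressure in incompressible flow, are especially delicate because the discrete fluxes are not conservative.

The usual protection against boundary effects is to add relaxation sweeps near the boundary. This was analyzed by Brandt~\cite{Brandt}, under assumptions on the discretization, and adopted for ghost points by Coco and Russo~\cite{CR}. Coco, Mazza and Semplice~\cite{CMS} proposed to dispense with these sweeps. They update each ghost value once per sweep, with a parameter chosen by a Boundary Local Fourier Analysis (BLFA). Their analysis concerns a flat boundary parallel to the grid, and its extension to curved boundaries is heuristic. This leaves a basic question: for which boundary discretizations does such a smoother exist, and does it yield mesh-independent convergence?

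The related theory does not answer this question. The norm and spectral estimates of~\cite{CERSS} concern Dirichlet conditions on intervals and rectangles. The MG method of~\cite{DC} uses a symmetric finite element discretization. Bramble and Hubbard~\cite{BH65} designed special Neumann stencils of positive type, and Zhou~\cite{Zhou} proved stability for interface methods that can be compared with an integral equation of the second kind. For the recent Neumann scheme of~\cite{phiFD}, stability is left open.

In this paper we answer the question for the Neumann problem for $u-\Delta u$ on smooth bounded domains in any dimension $d\ge2$. We allow the ghost update to combine a bounded number of nearby residuals. Theorem~\ref{th:main} shows that an update with the smoothing property exists \emph{if and only if} the discretization satisfies uniform Schauder estimates. Both properties are equivalent to a Liouville property of half-space problems, and both force the matrix to become an M-matrix after local combinations of its rows. Theorem~\ref{th:mg} then gives mesh-independent two-grid and W-cycle convergence, for sufficiently many smoothing steps and sufficiently fine grids. The coarse matrices are obtained by rediscretization, and the restriction need not be conservative near the boundary. Theorem~\ref{th:2D} verifies the criterion in two dimensions for the biquadratic scheme of~\cite{CR,CMS}.

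We use several known ideas: the splitting into smoothing and approximation properties~\cite{Hack}, limit operators~\cite{RRS}, Schauder estimates by scaling~\cite{Simon} (see~\cite{SS} for lattices), large-scale regularity by compactness~\cite{AL}, and comparison arguments for monotone schemes~\cite{BS}. The use of interior equations to control a particular non-monotone boundary row goes back to~\cite{BH64}.

In \S\ref{sec:setup} we describe the method and the four properties. In \S\ref{sec:dD} we prove their equivalence and the convergence of MG, working first on semi-infinite and then on curved domains. The biquadratic scheme is treated in \S\ref{sec:2D}, and \S\ref{sec:concl} discusses what remains open.

\section{Ghost-point method}\label{sec:setup}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$. Let $\phi$ be the signed distance from $\Gamma$, negative in $\Omega$, and let $n=\nabla\phi$ near $\Gamma$. We consider
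\[
u-\Delta u=f\ \text{ in }\Omega,\qquad \partial_nu=g\ \text{ on }\Gamma ,
\]
which is the problem of \textsc{Test2N} in~\cite{CMS}. The \emph{internal points} are $\Omega_h=\Omega\cap h\Z^d$. The set $\Gamma_h$ of \emph{ghost points} consists of the other grid points that have an internal nearest neighbour, and $X_h=\Omega_h\cup\Gamma_h$. The letter $\ell$ always denotes an affine function.

\begin{defn}
A \emph{consistent ghost-point scheme} is a family of operators, defined for all small $h$,
\[
B_hu(G)=\frac1h\sum_{z\in X_h,\ |z-G|\le Kh}c_h(G,z)\,u(z),\qquad G\in\Gamma_h,
\]
such that $|c_h|\le K$ and $|B_h\ell(G)-n(G)\cdot\nabla\ell|\le Kh|\nabla\ell|$ for all $\ell$. Here $K$ is independent of $h$.
\end{defn}

We fix such a scheme. The discrete operator is $M_hu=(u-\Delta_hu,\,B_hu)$, where $\Delta_h$ is the $(2d+1)$-point Laplacian on $\Omega_h$. Constants $C,c>0$ may depend on the domain, the method and the H\"older exponents, but not on $h$ or on the number of sweeps.

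\subsection{Multigrid method}\label{sec:mg}

The two-grid correction scheme (TGCS) performs $\nu_1$ sweeps, restricts the residual, solves with $M_{2h}$, adds the interpolated correction and performs $\nu_2$ sweeps. In the W-cycle the coarse solve is replaced by two recursive cycles, except on the coarsest grid.

\paragraph{Relaxation scheme.}
Let $\hat M_h$ be $M_h$ with its internal rows multiplied by $h^2$ and its ghost rows by $h$. A sweep starts with a lexicographic Gauss--Seidel pass over $\Omega_h$. With $\hat r$ the resulting residual of the scaled system, all ghost values are then updated once, simultaneously:
\begin{equation}\label{eq:rel}
u(G)\leftarrow u(G)+\sum_{z\in X_h,\ |z-G|\le K'h}\tau_h(G,z)\,\hat r(z),\qquad |\tau_h|\le K',
\end{equation}
where $K'$ is independent of $h$. We call this a \emph{local ghost relaxation} and denote the error propagation matrix of a sweep by $S_h$. The scalar update of~\cite{CMS} corresponds to a single coefficient $\tau_h(G,G)=\Delta\tau/h$. Define $\pi_h$ and $\mu_h$ by
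\begin{equation}\label{eq:pi}
\sum_z\tau_h(G,z)\,\hat M_hu(z)=u(G)-\sum_z\pi_h(G,z)\,u(z),\qquad
\mu_h(G)=\sum_{z\in\Gamma_h}\tau_h(G,z).
\end{equation}
Then \eqref{eq:rel} replaces the error at $G$ by $\sum_z\pi_h(G,z)e(z)$. For smooth $U$, consistency gives
\begin{equation}\label{eq:taylor}
U(G)-\sum_z\pi_h(G,z)U(z)=h\,\mu_h(G)\,\partial_nU(G)+O(h^2\|U\|_{C^2}).
\end{equation}
The relaxation is of \emph{positive type} if $\pi_h\ge0$ and $\mu_h\ge\mu_0>0$ for all small $h$.

\paragraph{Restriction operator.}
The operator $\mathcal I^h_{2h}$ is Full-Weighting at coarse points farther than $Kh$ from $\Gamma$, where $K$ may be enlarged. At the remaining internal points it is any combination, with uniformly bounded weights, of internal residuals within distance $Kh$. At ghost points it is any such combination of ghost residuals.

\paragraph{Interpolation operator.}
The operator $\mathcal I^{2h}_h$ is multilinear interpolation at points farther than $Kh$ from $\Gamma$. At the remaining points $x$ it is any combination, with uniformly bounded weights, of coarse values within distance $Kh$ such that
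\begin{equation}\label{eq:interp}
|\mathcal I^{2h}_h\ell(x)-\ell(x)|\le K\big(h\,|n(x)\cdot\nabla\ell|+h^2|\nabla\ell|\big)\quad\text{for all }\ell.
\end{equation}
Thus values outside $X_{2h}$ may be extrapolated linearly, or as constants along the normal.

\subsection{Norms}

For $\sigma\in(0,1)\cup(1,2)$ and a grid function $u$, let $|u|_\sigma$ be the infimum of $\|U\|_{C^\sigma(\R^d)}$ over all extensions $U$ of $u$. Here $C^\sigma=C^{1,\sigma-1}$ if $\sigma>1$, and $[\,\cdot\,]_{\sigma-1}$ denotes the H\"older seminorm. For $1<\sigma<2$ we have, uniformly in $h$,
\begin{equation}\label{eq:camp}
|u|_\sigma\simeq\|u\|_\infty+\sup_{x\in X_h,\ r\ge h}\ r^{-\sigma}\min_\ell\max_{z\in X_h,\ |z-x|\le r}|u(z)-\ell(z)| .
\end{equation}
One inequality is Taylor's formula. For the other, each ball with $Ch\le r\le1$ contains a cube of side at least $cr$ with vertices in $X_h$. The gradients of the best affine approximations at radii $r$ and $2r$ therefore differ by $O(r^{\sigma-1})$ times the right-hand side. Summing over dyadic radii gives the hypotheses of Whitney's extension theorem~\cite[Ch.~VI]{Stein}.

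We measure the error in the norm
\[
\|u\|_\sigma=|u|_\sigma+h^{1-\sigma}\|B_hu\|_\infty,\qquad 1<\sigma<2 .
\]
It satisfies $\|u\|_\infty\le\|u\|_\sigma\le Ch^{-\sigma}\|u\|_\infty$. We always choose extensions with $\|U\|_{C^\sigma}\le2|u|_\sigma$. Every point of $\Gamma$ is within $Ch$ of a ghost point, so consistency gives
\begin{equation}\label{eq:normal}
|\partial_nU|\le Ch^{\sigma-1}\|u\|_\sigma\quad\text{within distance $O(h)$ of }\Gamma .
\end{equation}

\subsection{Half-space problems and the four properties}

Take $h_k\to0$ and $G_k\in\Gamma_{h_k}$, and use the coordinates $z=(x-G_k)/h_k$. Along a subsequence, the status of each $z\in\Z^d$ is eventually constant, each coefficient $c_{h_k}$ converges, and $\phi/h_k$ converges to $\phi_\infty(z)=\phi_\infty(0)+n\cdot z$ for a unit vector $n$. We obtain sets $\Omega_\infty$, $\Gamma_\infty\ni0$, $X_\infty=\Omega_\infty\cup\Gamma_\infty$ and an operator $B$ with
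\[
\Z^d\cap\{\phi_\infty<0\}\subset\Omega_\infty\subset\{\phi_\infty\le0\},\qquad B\ell=n\cdot\nabla\ell .
\]
We call any such limit a \emph{half-space problem}. The set $\Omega_\infty$ is connected, and $0\le\phi_\infty\le1$ on $\Gamma_\infty$. Put $Aw(z)=2d\,w(z)-\sum_{y\sim z}w(y)$, where $y\sim z$ runs over the nearest neighbours. A \emph{solution} is a function on $X_\infty$ with $Aw=0$ in $\Omega_\infty$ and $Bw=0$ on $\Gamma_\infty$. We often use that
\begin{equation}\label{eq:step}
Aw(z)\ge0\ \text{ and }\ w(y)\ge0\text{ for all }y\sim z\quad\Longrightarrow\quad w(y)\le2d\,w(z)\text{ for all }y\sim z .
\end{equation}
The four properties are the following.
\begin{itemize}
\item[(L)] \emph{Liouville property.} Every nonnegative solution of every half-space problem is constant.
\item[(P)] \emph{Positivity.} There is a local ghost relaxation of positive type.
\item[(S)] \emph{Smoothing property.} There is a local ghost relaxation such that, for all $1<\sigma\le\sigma'<2$, $\nu\ge1$ and $h\le h_0(\nu,\sigma,\sigma')$,
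\begin{equation}\label{eq:S}
\|S_h^\nu e\|_{\sigma'}\le C(\sqrt\nu\,h)^{\sigma-\sigma'}\|e\|_\sigma .
\end{equation}
\item[(R)] \emph{Regularity.} For all $1<\sigma<2$ and $h\le h_0(\sigma)$, the equation $M_hu=(f+\dv_hF,\,g)$ implies
\[
|u|_\sigma\le C\big(\|f\|_\infty+|F|_{\sigma-1}+|g|_{\sigma-1}\big).
\]
Here $F$ is a vector field on $h\Z^d$ and $\dv_h$ is the backward difference divergence.
\end{itemize}
In particular, (R) implies that $M_h$ is invertible.

\begin{remark}
\rm For a boundary parallel to the grid in 2D, the BLFA of~\cite{CMS} uses the modes $e^{p(\alpha)z_1}\cos(\alpha z_2)$, where $p(\alpha)=\cosh^{-1}(2-\cos\alpha)$. The boundary operator multiplies them by a symbol $G_0(\alpha,\vartheta)$. A zero of $G_0$ with $0<\alpha\le\pi$ gives a bounded nonconstant solution and violates (L). Thus (L) carries the requirement $G_0\ne0$ over to boundaries of arbitrary slope, where there may be no translation invariance.
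\end{remark}

\section{$d$-dimensional case}\label{sec:dD}

\subsection{Semi-infinite domains}

By \eqref{eq:taylor}, the weights of a relaxation of positive type converge, along subsequences, to weights on a half-space problem with a fixed range $K_1$ and
\begin{equation}\label{eq:weights}
\pi\ge0,\qquad\sum_y\pi(G,y)=1,\qquad\sum_y\pi(G,y)(G-y)=\mu(G)\,n,\qquad\mu(G)\ge\mu_0 .
\end{equation}
Given such weights, a \emph{history} is a family $w^m(z)$, indexed by the sweep $m$, such that
\begin{equation}\label{eq:hist}
2d\,w^m(z)-\sum_{y\sim z}w^{m'}(y)=0\quad(z\in\Omega_\infty),\qquad
w^m(z)-\sum_y\pi(z,y)\,w^{m'}(y)=0\quad(z\in\Gamma_\infty).
\end{equation}
Here $m'=m$ if $y$ is updated before $z$, and $m'=m-1$ otherwise. For an arbitrary family we call the left-hand sides its \emph{defects}. Induction along the order of the updates gives a comparison principle. A family with nonnegative defects on a finite set of pairs $(z,m)$ is nonnegative there, provided it is nonnegative at the other pairs that those defects involve.

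Let $Z_r=\{(z,m):|z|\le r,\ -r^2\le m\le0\}$.

\begin{lemma}\label{lem:int}
Suppose that $|w|\le1$ and $2d\,w^m(z)=\sum_i\big(w^m(z-e_i)+w^{m-1}(z+e_i)\big)$ throughout $Z_r\subset\Z^d\times\Z$, with $r$ large. In $Z_{r/2}$, the first differences of $w$ in $z$ are $O(r^{-1})$. The second differences in $z$ and the first differences in $m$ are $O(r^{-2})$.
\end{lemma}

\begin{pf}
Put $U(z,2m+z_1+\dots+z_d)=w^m(z)$, as in the theory of consistent orderings~\cite{Young}. Then $U(z,t)$ is the mean of the values $U(z\pm e_i,t-1)$. So $U$ is a martingale along a simple random walk run backwards in $t$, and $m$ never increases along this walk.

Two distinct points $z$ and $z+e_i\pm e_j$ are mirror images in a hyperplane of symmetry of $\Z^d$, which the walk cannot cross without hitting it. Start mirror-image walks from them at the same $t$. Stop when they meet, have moved a distance $r/8$, or have made $r^2/8$ steps. The distance from the mirror is a possibly lazy one-dimensional walk, so the probability of not meeting in $k$ steps is $O(k^{-1/2})$. Hence the expected duration, which equals the expected squared displacement, is $O(r)$. By Markov's inequality the walks stop without meeting with probability $O(r^{-1})$. The corresponding differences of $U$ are therefore $O(r^{-1})$ in $Z_{3r/4}$.

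One step of the recursion writes $w^m(z+e_i)-w^m(z)$ as an average of such differences. Two steps write $w^m(z)-w^{m-1}(z)$ as a bounded combination of centred second differences of $U$ at equal $t$. Differences satisfy the same recursion, so applying the estimate twice completes the proof.
\end{pf}

\begin{lemma}\label{lem:heat}
Let $V$ be smooth on $\{|x|\le a,\ -b\le t\le0\}$, with $a,b\le1$. Suppose that $d\,\partial_tV=\Delta V$ and that $V$ is even with respect to the hyperplane $n\cdot x=0$. Let $w_k$ be histories with the same $K_1,\mu_0$ and with normals $n_k\to n$. Let $R_k\to\infty$ and put $V_k^m(z)=V(z/R_k,m/R_k^2)$. If $w_k\le V_k+\delta$ on the first level of the rescaled cylinder and within distance $K_1$ of its lateral boundary, then $w_k\le V_k+\delta+o(1)$ in the whole cylinder. The analogous lower bound also holds.
\end{lemma}

\begin{pf}
Write $R=R_k$, fix $\varepsilon>0$, and add to $V_k$ the two nonnegative terms
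\[
\varepsilon\big(2+m/R^2+n_k\cdot z/R\big)+C_1R^{-2}\big(9-(\phi_\infty(z)+2)_+^2\big).
\]
At internal points the first term has defect at least $\varepsilon dR^{-2}$. The second has nonnegative defect there, by concavity, and its defect equals $2C_1R^{-2}$ next to a ghost point. The internal defect of $V_k$ is $O(R^{-2})$ next to a ghost point and $O(R^{-3})$ elsewhere. So the sum has nonnegative internal defects if $C_1$ and $k$ are large.

By \eqref{eq:weights} and the evenness of $V$, the defect of the sum at a ghost point is $\mu(G)(\varepsilon+o(1))/R$, which is positive for large $k$. Apply the comparison principle, and let $k\to\infty$ and then $\varepsilon\to0$.
\end{pf}

Affine functions with $n\cdot\nabla\ell=0$ are stationary histories. We measure the distance of $w$ from them by
\[
\E(r)=\min_{n\cdot\nabla\ell=0}\ \max_{(z,m)\in Z_r,\ z\in X_\infty}|w^m(z)-\ell(z)| .
\]

\begin{lemma}\label{lem:decay}
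Let $1<\sigma<2$. Every history on $Z_R$ satisfies $\E(r)\le C(r/R)^\sigma\E(R)$ for $1\le r\le R$, where $C$ depends only on $d,\sigma,K_1,\mu_0$.
\end{lemma}

\begin{pf}
We first show that, for some $\kappa<1$ and all large $R$,
\begin{equation}\label{eq:osc}
\operatorname{osc}_{Z_{R/2}}w\le\kappa\operatorname{osc}_{Z_R}w .
\end{equation}
Normalize $0\le w\le1$. Replacing $w$ by $1-w$ if necessary, assume that $w\ge1/2$ at a grid point nearest to $-Rn/2$, on the level $\lceil-R^2/2\rceil$. By Lemma~\ref{lem:int}, on that level $w\ge1/4$ in a ball of radius $cR$ about this point, with $c<1/4$.

Let $V$ solve $d\,\partial_tV=\Delta V$ for $|x|<3/4$ and $t>-1/2$, with zero lateral values. As initial value take two mirror-image smooth radial bumps of height $1/4$ and radius $c/2$, centred at $\pm n/2$. Then $V\ge c'>0$ for $|x|\le1/2$ and $-1/4\le t\le0$, with $c'$ independent of $n$. Lemma~\ref{lem:heat}, applied to a putative sequence of counterexamples, gives $w\ge c'/2$ in $Z_{R/2}$ for all large $R$. This proves \eqref{eq:osc}.

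Next we claim that $\E(\theta R)\le\theta^\sigma\E(R)$ for some $\theta\in(0,1/4)$ and all large $R$. If this fails for a given $\theta$, there are $R_k\to\infty$ and histories $w_k$, with $n_k\to n$, such that $|w_k|\le1$ in $Z_{R_k}$ and $\E(\theta R_k)>\theta^\sigma$. Near the boundary we iterate \eqref{eq:osc}, which holds about any ghost point and any top level. Away from the boundary we use Lemma~\ref{lem:int}. Together these show that the $w_k$ are asymptotically equicontinuous in the variables $(z/R_k,m/R_k^2)$. A subsequence converges uniformly to a continuous function $W$ on $\{|x|\le1/2,\ n\cdot x\le0,\ -1/4\le t\le0\}$.

Let $V$ solve $d\,\partial_tV=\Delta V$ in the full cylinder, with initial and lateral values given by the even reflection of $W$. Then $V$ is even and $|V|\le1$. Lemma~\ref{lem:heat}, applied on slightly smaller cylinders, shows that $W=V$ on the half-cylinder. Since $\nabla V(0,0)\perp n$, interior estimates for the heat equation give $\limsup_k\E(\theta R_k)\le C_0\theta^2$, with $C_0=C_0(d)$. This is a contradiction if $C_0\theta^2<\theta^\sigma$.

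The lemma follows by iterating the claim, because $\E$ is nondecreasing.
\end{pf}

\subsection{Curved domains}

We prove (L)$\Rightarrow$(P)$\Rightarrow$(S)$\Rightarrow$(R)$\Rightarrow$(L).

\begin{proposition}\label{prop:LP}
Property {\rm(L)} implies {\rm(P)}.
\end{proposition}

\begin{pf}
Fix a half-space problem. Suppose that $w\ge0$, $Aw=0$, $w(0)=0$, and that $Bw$ equals a constant $\lambda\ge0$. Then $w+\lambda(1-\phi_\infty)$ is a nonnegative solution, hence constant. Since $w\ge0$ and $\phi_\infty$ is unbounded below, $\lambda=0$, and so $w=0$.

We localize this fact. Let $\Gamma^R$ be the set of ghost points with $|G|\le R$. Choose finite connected sets $J^R\uparrow\Omega_\infty$, and let $Y^R$ consist of $J^R$ and its neighbours. Take $J^R$ so large that $Y^R$ contains all points of $X_\infty$ within distance $K$ of $\Gamma^R$. We claim that for some $R$ the finite system
\begin{equation}\label{eq:finite}
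Aw=0\text{ on }J^R,\qquad Bw-\lambda=0\text{ on }\Gamma^R,\qquad w(0)=0
\end{equation}
has no nonzero solution with $w\ge0$ on $Y^R$ and $\lambda\ge0$. By \eqref{eq:step}, such a solution is positive on $J^R$, so it can be normalized to $1$ at a fixed internal point. If one existed for every $R$, \eqref{eq:step} would bound these solutions locally. A limit would then contradict the first paragraph.

Gordan's alternative says that if a real linear system has no nonzero nonnegative solution, then some combination of its equations has all coefficients negative. Apply it to \eqref{eq:finite}, with unknowns $\lambda$ and $w(z)$, $z\in Y^R\setminus\{0\}$. We obtain numbers $\tau(z)$ such that $\sum_{\Gamma^R}\tau>0$ and
\[
\sum_{z\in J^R}\tau(z)Aw(z)+\sum_{z\in\Gamma^R}\tau(z)Bw(z)
\]
has a negative coefficient at every $z\in Y^R\setminus\{0\}$. This expression vanishes on constants, so its coefficient at $0$ is positive. Scale it to be $1/2$. The corresponding weights $\pi(0,z)$ in \eqref{eq:pi} are then strictly positive on all of $Y^R$. These strict inequalities persist when the same multipliers are used at the points $G_k$ defining the half-space problem, for large $k$.

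If (P) failed, then for each $k$ there would be $h_k<1/k$ and a ghost point $G_k$ admitting no multipliers with $K'=k$ and $\mu_0=1/k$. A subsequence defines a half-space problem, and the construction above gives a contradiction.
\end{pf}

\begin{proposition}\label{prop:PS}
Every local ghost relaxation of positive type satisfies \eqref{eq:S}. Hence {\rm(P)} implies {\rm(S)}.
\end{proposition}

\begin{pf}
Let $\|e\|_\sigma=1$, let $U$ extend $e$, and put $e^m=S_h^me$ and $R=\sqrt\nu$. The family $e^m$ satisfies \eqref{eq:hist} on $X_h$, with $2d+h^2$ in place of $2d$ and $\pi_h$ in place of $\pi$. The comparison principle still holds. We first prove that
\begin{equation}\label{eq:move}
\|e^m-e\|_\infty\le C(Rh)^\sigma,\qquad0\le m\le\nu .
\end{equation}
Let $U_\lambda$ be a symmetric mollification of $U$ at scale $\lambda=C_1Rh\le1$. Then $|U_\lambda-U|\le C\lambda^\sigma$. By \eqref{eq:taylor} and \eqref{eq:normal}, the defects of the stationary family $U_\lambda$ are $O(h^2\lambda^{\sigma-2})$ at internal points and $O(h\lambda^{\sigma-1})$ at ghost points.

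Choose a smooth $\omega\ge0$ with $\omega=0$ on $(-\infty,-1]$ and $\omega'=1$ on $[-1/2,1/2]$. Set $\Psi^m=\omega(\phi/\lambda)+C_2m/\nu$. For large $C_2$, its internal defects are at least $dC_2/\nu-C(h/\lambda)^2\ge(h/\lambda)^2$. For large $C_1$ and small $h$, its ghost defects are at least
\[
\mu_0h/\lambda-C(h/\lambda)^2-CC_2h^2\ge\mu_0h/(2\lambda).
\]
Comparison gives $|e^m-U_\lambda|\le C\lambda^\sigma\Psi^m$, which proves \eqref{eq:move}.

By \eqref{eq:camp}, it remains to show that, for $h\le h_0$, $x\in X_h$ and $r\ge1$,
\begin{equation}\label{eq:claim}
h^{-\sigma}\min_\ell\max_{|z-x|\le rh}|e^\nu(z)-\ell(z)|\le Cr^{\sigma'}R^{\sigma-\sigma'},\qquad
h^{1-\sigma}\|B_he^\nu\|_\infty\le CR^{\sigma-\sigma'} .
\end{equation}
If $R$ is bounded, both estimates follow from \eqref{eq:move}. So does the first one if $r\ge R/16$. Assume therefore that $R$ is large and $r<R/16$. Since $h_0$ may depend on $\nu$, it suffices to fix $\nu$ and bound the upper limits along arbitrary sequences $h\to0$, with $x$ and $r$ varying. We pass to subsequences freely. Let $Dh$ be the distance from $x$ to a nearest ghost point $G$.

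If $D\ge R/4$, let $\ell_h$ be the first-order Taylor polynomial of $U$ at $x$, and centre the lattice coordinates at $x$. The family $h^{-\sigma}(e^{\nu+m}-\ell_h)$, $-\nu\le m\le0$, is bounded by $C(R+|z|)^\sigma$. On bounded sets its defects are $O(h^{2-\sigma})$. Its limit satisfies the recursion of Lemma~\ref{lem:int} in $Z_{R/8}$, which gives the bound $Cr^2R^{\sigma-2}\le Cr^{\sigma'}R^{\sigma-\sigma'}$.

If $D<R/4$, centre the coordinates at $G$. Let $\ell_h$ be the Taylor polynomial at $G$ with the normal component of its gradient removed. By \eqref{eq:normal} and \eqref{eq:taylor}, the same bounds hold for the family and its defects. The limit $w$ is now a history, and Lemma~\ref{lem:decay} gives
\[
\E(\varrho)\le C\varrho^{\sigma'}R^{\sigma-\sigma'},\qquad1\le\varrho\le R .
\]
Since $|Bw^0(0)|\le C\E(K)$ and $h^{1-\sigma}B_h\ell_h(G)\to0$, the second estimate in \eqref{eq:claim} follows. If $D$ is bounded or $D\le4r$, the first follows by taking $\varrho=D+r$. Otherwise, subtract from $w$ the affine function that is optimal for $\E(2D)$, and apply Lemma~\ref{lem:int} about $x$ with radius $D/2$. This gives the bound $C(r/D)^2\E(2D)\le Cr^{\sigma'}R^{\sigma-\sigma'}$.
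\end{pf}

For the two remaining implications we move half-space solutions back to $\Omega$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For a solution $w$ and large $R$, put
\[
\chi_R(z)=\chi\Big(\frac{n\cdot z}{R}\Big)\,\chi\Big(\frac{|z-(n\cdot z)n|}{R}\Big),\qquad
\Phi(R)=\max_{|z|\le R}|w(z)|+R\max_{|y|,|z|\le R,\ y\ne z}\frac{|w(y)-w(z)|}{|y-z|}.
\]
Since $\partial_n\chi_R=0$ at ghost points, $B\chi_R=O(R^{-2})$. The discrete product rule therefore gives
\begin{equation}\label{eq:cut}
\|A(\chi_Rw)\|_\infty+\|B(\chi_Rw)\|_\infty\le CR^{-2}\Phi(4R).
\end{equation}
If $h_k,G_k$ define the half-space problem, then for large $k$ the formula
\begin{equation}\label{eq:trans}
e_k(x)=h_k^\sigma\,(\chi_Rw)\big((x-G_k)/h_k\big)
\end{equation}
defines a function on $X_{h_k}$.

\begin{lemma}\label{lem:liou}
Assume {\rm(S)} and let $1<\sigma<2$. If a solution $w$ extends to $\R^d$ with $[\nabla w]_{\sigma-1}<\infty$, then $w$ is affine on $X_\infty$.
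\end{lemma}

\begin{pf}
Here the constants may depend on $w$. We have $\Phi(4R)\le CR^\sigma$ and $[\nabla(\chi_Rw)]_{\sigma-1}\le C$. Hence $\limsup_k\|e_k\|_\sigma\le C$, uniformly in $R$. Fix $\sigma'\in(\sigma,2)$ and $r$. By \eqref{eq:S}, on $|z|\le r$ the function $h_k^{-\sigma}S_{h_k}^\nu e_k$ is within $Cr^{\sigma'}\nu^{(\sigma-\sigma')/2}$ of an affine function.

On the other hand, $S_h^\nu e-e=T\hat M_he$ for a matrix $T$ whose entries, for fixed $\nu$, decay exponentially with the lattice distance, uniformly in $h$. Indeed, \eqref{eq:rel} is local, and a Gauss--Seidel pass is given by the Neumann series of a nearest-neighbour operator of maximum norm at most $1/2$. For large $k$, the functions $h_k^{-\sigma}\hat M_{h_k}e_k$ are bounded independently of $R$, and they tend to zero on $|z|\le R/2$. So $h_k^{-\sigma}S_{h_k}^\nu e_k\to w$ on $|z|\le r$ as $k\to\infty$ and then $R\to\infty$. Letting $\nu\to\infty$ shows that $w$ is affine on every ball.
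\end{pf}

\begin{proposition}\label{prop:SR}
Property {\rm(S)} implies {\rm(R)}.
\end{proposition}

\begin{pf}
Otherwise there are $h_k\to0$ and $u_k$ with $|u_k|_\sigma=1$ whose data $f_k,F_k,g_k$ tend to zero in the norms of (R). A subsequence of the extensions $U_k$ converges in $C^1_{\rm loc}$ to a function $U$ with $U-\Delta U=0$ in $\Omega$ and $\partial_nU=0$ on $\Gamma$. By the maximum principle and Hopf's lemma, $U=0$ in $\Omega$. Hence $\|u_k\|_\infty\to0$.

By \eqref{eq:camp} there are $x_k\in X_{h_k}$ and $r_k\ge h_k$ such that $u_k$ has distance at least $cr_k^\sigma$ from the affine functions on $X_{h_k}\cap\{|x-x_k|\le r_k\}$. Necessarily $r_k\to0$. Let $\ell_k$ be the Taylor polynomial of $U_k$ at $x_k$, and put
\[
W_k(y)=r_k^{-\sigma}(U_k-\ell_k)(x_k+r_ky).
\]
A subsequence converges in $C^1_{\rm loc}$ to a function $W$ with $[\nabla W]_{\sigma-1}\le C$ and $|W(y)|\le C|y|^\sigma$.

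The rescaled grid has spacing $\delta_k=h_k/r_k$. At internal points,
\[
-\Delta_{\delta_k}W_k=r_k^{2-\sigma}(f_k-u_k)+\dv_{\delta_k}\big(r_k^{1-\sigma}(F_k-F_k(x_k))\big).
\]
The first term and the vector field tend to zero locally uniformly. The boundary data of $W_k$ are $r_k^{1-\sigma}(g_k-n\cdot\nabla\ell_k+O(h_k))$. They are locally bounded because $\nabla W_k$ is. Their oscillation on bounded sets is $o(1)+O(r_k^{2-\sigma})$. So if the boundary stays at bounded rescaled distance, they converge along a subsequence to a constant $\lambda$.

If $\delta_k\to0$, then $W$ is harmonic in $\R^d$, or in a half-space with $\partial_nW=\lambda$. It is affine there, by reflection and Liouville's theorem. Otherwise we may assume that $\delta_k\to\delta>0$ and return to lattice units. Then either $W$ is discrete harmonic on $\Z^d$, or it differs by an affine function from a solution of a half-space problem. It is affine on the limiting grid, by Lemma~\ref{lem:int} or Lemma~\ref{lem:liou} respectively. Each case contradicts the choice of $x_k$ and $r_k$.
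\end{pf}

We need two standard facts about the lattice Laplacian~\cite[Chs.~4 and~6]{LL}. First, a nonnegative discrete harmonic function on a ball has comparable values on the concentric ball of half the radius (Harnack's inequality). Second, $A$ has a fundamental solution $\mathcal G$ on $\Z^d$ whose differences of order $j=1,2$ are $O((1+|z|)^{2-d-j})$.

\begin{proposition}\label{prop:RL}
Property {\rm(R)} implies {\rm(L)}.
\end{proposition}

\begin{pf}
Let $w\ge0$ be a nonzero solution and fix $\sigma\in(1,2)$. Let $q=A(\chi_Rw)$ on $\Omega_\infty$, and $q=0$ elsewhere. Then $q=\dv_1F$, where $-F$ is the forward difference gradient of $\mathcal G*q$. The bounds on $\mathcal G$ give $|F|\le CR\|q\|_\infty$ and
\[
|F(y)-F(z)|\le C|y-z|\Big(1+\log_+\frac R{|y-z|}\Big)\|q\|_\infty .
\]
Hence $[F]_{\sigma-1}\le CR^{2-\sigma}\|q\|_\infty$. Applying (R) to \eqref{eq:trans} and using \eqref{eq:cut}, we get $\limsup_k|e_k|_\sigma\le CR^{-\sigma}\Phi(4R)$. After rescaling, the restriction of $w$ to $|z|\le R$ has an extension $V$ with
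\begin{equation}\label{eq:local}
[\nabla V]_{\sigma-1}\le CR^{-\sigma}\Phi(4R),\qquad |V|+R|\nabla V|\le C\Phi(4R)\ \text{ on }|z|\le R .
\end{equation}
The second bound follows from the first and from the values of $w$ at the vertices of a cube of side comparable to $R$.

Any point of $X_\infty$ with $|z|\le R$ can be reached from a fixed internal point by $O(\log R)$ applications of Harnack's inequality and \eqref{eq:step}. Thus $\Phi(R)\le CR^p$ for some $p$. Let $R_j$ maximize $\Phi(R)/R^{p+1}$ over dyadic $R\ge2^j$. Then $\Phi(2^iR_j)\le2^{i(p+1)}\Phi(R_j)$ for all $i\ge0$.

By \eqref{eq:local}, along a subsequence the extensions of $w(R_j\,\cdot)/\Phi(R_j)$ converge in $C^1$ on every ball. On $\{n\cdot x\le0\}$ the limits define a nonnegative harmonic function with zero normal derivative. By reflection and Liouville's theorem it is constant. The gradients thus tend to zero, and the definition of $\Phi$ shows that the constant is $1$. Hence $w(z)/\Phi(R_j)\to1$ for every fixed $z$, so $w$ is constant.
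\end{pf}

Propositions~\ref{prop:LP}--\ref{prop:RL} prove the criterion.

\begin{theorem}\label{th:main}
For every consistent ghost-point scheme on a smooth bounded domain of $\R^d$, $d\ge2$, the properties {\rm(L)}, {\rm(P)}, {\rm(S)} and {\rm(R)} are equivalent.
\end{theorem}

\begin{remark}
\rm The conditions $\pi_h\ge0$, $\mu_h\ge\mu_0$ and $|\tau_h|\le K'$ are linear in $\tau_h(G,\cdot)$. The smoother is therefore obtained from one linear feasibility problem of bounded size per ghost point. The discretization itself is not changed.
\end{remark}

\begin{remark}
\rm Assume (P) and replace the ghost rows of $\hat M_h$ by the combinations \eqref{eq:pi}. The new matrix has nonpositive off-diagonal entries. Take a smooth $\psi$ with $\partial_n\psi=1$ near $\Gamma$, and add a constant so that $\psi\ge1$ and $\psi-\Delta_h\psi\ge1$. By \eqref{eq:taylor}, for small $h$ the new ghost rows map $\psi$ to at least $\mu_0h/2$. The new matrix is thus a nonsingular M-matrix, and comparison with $\psi$ gives $\|u\|_\infty\le C\|M_hu\|_\infty$.
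\end{remark}

\subsection{Convergence factor}

Let $\Pi_h=M_{2h}^{-1}\mathcal I^h_{2h}M_h$, and write $\mathcal I=\mathcal I^{2h}_h$.

\begin{lemma}\label{lem:approx}
Assume {\rm(R)}, and let $1<\sigma\le\sigma'<2$. For small $h$, the operators $\mathcal I$ and $\Pi_h$ are uniformly bounded in the norms $\|\cdot\|_\sigma$, and
\[
\|e-\mathcal I\,\Pi_he\|_\sigma\le Ch^{\sigma'-\sigma}\|e\|_{\sigma'} .
\]
\end{lemma}

\begin{pf}
Let $v$ be a function on either grid, with extension $V$. By \eqref{eq:normal}, the restrictions of $V$ to both grids have norm at most $C\|v\|_\sigma$. Taylor's formula, \eqref{eq:interp} and \eqref{eq:normal} give
\begin{equation}\label{eq:IV}
\|\mathcal IV-V\|_\infty\le Ch^\sigma\|v\|_\sigma\quad\text{on }X_h .
\end{equation}
With the inverse inequality $\|\cdot\|_\sigma\le Ch^{-\sigma}\|\cdot\|_\infty$, this shows that $\mathcal I$ is bounded.

Now let $\|e\|_{\sigma'}=1$, let $U$ extend $e$, and put $v=U|_{X_{2h}}-\Pi_he$. Then $M_{2h}v=M_{2h}U-\mathcal I^h_{2h}M_hU$. The ghost components of this vector are $O(h^{\sigma'-1})$ by \eqref{eq:normal}.

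Let $m_i$ be the average with stencil $\frac14[1\ 2\ 1]$ in direction $i$, so that Full-Weighting is $m_1\cdots m_d$. Let $\delta_i^2$ be the second difference quotient with step $2h$. The internal components equal
\[
\Big(1-\prod_jm_j\Big)U-\sum_i\delta_i^2\Big(1-\prod_{j\ne i}m_j\Big)U+b,
\]
where $b=O(h^{\sigma'-2})$ is supported within $Kh$ of $\Gamma$. The averages reproduce affine functions. So the first term is $O(h^{\sigma'})$, and the second is $\dv_{2h}$ of a field of size $O(h^{\sigma'-1})$.

The term $b$ is also the divergence of such a field. Split it as $\sum_ib_i$, with $b_i$ supported where $|n_i|\ge d^{-1/2}$. By transversality, a grid line in direction $i$ meets the support of $b_i$ in a bounded number of points. The partial sums of $2h\,b_i$ along these lines give the required field.

A grid function of size $O(h^{\sigma'-1})$ has $|\cdot|_{\sigma-1}$ norm $O(h^{\sigma'-\sigma})$. Hence (R) gives $\|v\|_\sigma\le Ch^{\sigma'-\sigma}$. Taking $\sigma'=\sigma$ shows that $\Pi_h$ is bounded. Finally, $e-\mathcal I\Pi_he=(U-\mathcal IU)+\mathcal Iv$. The first term is estimated by \eqref{eq:IV}, with exponent $\sigma'$, and the inverse inequality.
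\end{pf}

\begin{theorem}\label{th:mg}
Let a consistent ghost-point scheme on a smooth bounded domain of $\R^d$ satisfy {\rm(L)}. Use any local ghost relaxation of positive type (one exists by Theorem~\ref{th:main}) and any transfer operators as in \S\ref{sec:mg}. For each $0<\beta<1/4$ there are constants $C$ and $\nu_0$, and thresholds $h_0(\nu_1,\nu_2)>0$, with the following properties.
\begin{itemize}
\item[(i)] For $h\le h_0(\nu_1,\nu_2)$, the error propagation matrix of the TGCS has $\|\cdot\|_{3/2}$ operator norm at most
\[
\eta=C\big((1+\nu_1)(1+\nu_2)\big)^{-\beta}.
\]
\item[(ii)] If $\nu_1+\nu_2\ge\nu_0$ and the coarsest spacing is at most $h_0(\nu_1,\nu_2)$, that of the W-cycle has norm at most $2\eta\le1/2$, for any number of levels.
\end{itemize}
\end{theorem}

\begin{pf}
The two-grid matrix is $S_h^{\nu_2}(I-\mathcal I\Pi_h)S_h^{\nu_1}$. Put $\sigma_+=3/2+2\beta$ if $\nu_1>0$, and $\sigma_+=3/2$ otherwise. Put $\sigma_-=3/2-2\beta$ if $\nu_2>0$, and $\sigma_-=3/2$ otherwise. Apply \eqref{eq:S} from $3/2$ to $\sigma_+$, Lemma~\ref{lem:approx} from $\sigma_+$ to $\sigma_-$, and \eqref{eq:S} from $\sigma_-$ to $3/2$. The powers of $h$ cancel, which proves (i).

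The W-cycle matrices satisfy $E_h=S_h^{\nu_2}(I-\mathcal I\Pi_h+\mathcal IE_{2h}^2\Pi_h)S_h^{\nu_1}$, with $E=0$ on the coarsest grid. Hence $\|E_h\|\le\eta+C_*\|E_{2h}\|^2$, with $C_*\ge1$ independent of $\nu_1$ and $\nu_2$. If $4C_*\eta\le1$, induction gives $\|E_h\|\le2\eta\le1/2$.
\end{pf}

\begin{remark}\label{rem:scalar}
\rm Suppose that $c_h(G,z)\le0$ for $z\ne G$. This holds for the image-point rule with multilinear interpolation~\cite{Mittal}, when its stencils lie in $X_h$. The scalar update is then of positive type whenever $\mu_0\le\Delta\tau/h\le1/c_h(G,G)$. For these schemes Theorem~\ref{th:mg} applies in every dimension, with this explicit smoother.
\end{remark}

\section{Two-dimensional case: the biquadratic scheme}\label{sec:2D}

In the scheme of~\cite{CR,CMS}, $B_hu(G)$ is the normal derivative of a biquadratic interpolant, evaluated at the projection of $G$ on $\Gamma$. The interpolant uses the $3\times3$ stencil that has a corner at $G$ and extends against the normal.

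If both components of $n(G)$ exceed $Ch$ in modulus, then $\phi$ decreases in both stencil directions. Translating an internal neighbour of $G$ then shows that the stencil lies in $X_h$. Otherwise a stencil point may be missing, but its coefficient $c_h$ is $O(h)$. In that case we supply its value by quadratic extrapolation along the grid direction closest to the normal. This preserves consistency and does not affect the half-space problems.

\subsection{The boundary equation on a strip}

Fix a half-space problem. By symmetry, assume that $n_1\ge n_2\ge0$, and put $s=n_2/n_1$. For a ghost point $G$, write $(i,j)$ for $G-ie_1-je_2$, and $w_{ij}$ for the value of $w$ there. The projection of $G$ has local coordinates
\[
x=n_1\phi_\infty(G)\in\Big[0,\frac1{1+s^2}\Big],\qquad y=sx\le\min\{x,\tfrac12\}.
\]
If $\tilde w$ is the biquadratic interpolant of $(w_{ij})_{0\le i,j\le2}$, then
\begin{equation}\label{eq:N}
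Nw:=n_1^{-1}Bw(G)=-\frac{d}{dx}\,\tilde w(x,sx).
\end{equation}
This row need not be of positive type: for $x=0$ the coefficient of $w_{20}$ is $1/2$. We call $G$ \emph{exceptional} if $x>1/2$ and $x+s>1$, and \emph{regular} otherwise. Let $X'$ be $X_\infty$ without the exceptional points.

In this subsection we assume $s>0$. The strip $\Sigma=\{(i,j):i\ge1,\ 0\le j\le4\}$ then consists of internal points. Indeed, only $(1,0)$ can lie on the boundary line, and in that case it is the internal neighbour of $G$, after exchanging the axes if $s=1$. The parameter $x$ of a ghost point $(0,j)$, $j\ge1$, is at most $(1-s)/(1+s^2)$. That of a ghost point $(i,-1)$, $i\ge1$, is at most $s/(1+s^2)$. Hence all neighbours of $\Sigma$, except possibly $G$, belong to $X'$.

For $k=0,1,2$, let
\[
H^k_{ij}=\frac13\sum_{l=1}^5e^{-p(l\pi/6)\,i}\,\sin\frac{(j+1)l\pi}6\,\sin\frac{(k+1)l\pi}6,\qquad p(\alpha)=\cosh^{-1}(2-\cos\alpha).
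\]
This is the decaying discrete harmonic function in $\Sigma$ with boundary value $1$ at $(0,k)$ and $0$ elsewhere. To five decimals its values are
\[
\begin{array}{c|cccccc}
(i,j)&(1,0)&(1,1)&(1,2)&(2,0)&(2,1)&(2,2)\\\hline
H^0&.30194&.10381&.04058&.10393&.07274&.04133\\
H^1&.10381&.34252&.12100&.07274&.14526&.09431\\
H^2&.04058&.12100&.34912&.04133&.09431&.15446
\end{array}
\]
Put $\Lambda_k=NH^k$. Inserting these values in \eqref{eq:N} and rounding each coefficient in the safe direction gives
\begin{equation}\label{eq:Lam}
\begin{aligned}
\Lambda_0&\ge\phantom{-}.948-.501x+s(1.5-3.469x+1.499x^2)+s^2x(-1+1.845x-.731x^2),\\
\Lambda_1&\le-.171+.135x+s(-2+4.260x-1.794x^2)+s^2x(2-3.211x+1.204x^2),\\
\Lambda_2&\le-.060+.040x+s(.5-1.476x+.696x^2)+s^2x(-1+1.813x-.711x^2).
\end{aligned}
\end{equation}

Call $w$ \emph{admissible} if $Aw\ge0$ in $\Omega_\infty$ and $w\ge0$ on $X'$. For such a function put $v=w-\sum_{k=0}^2w_{0k}H^k$. Then $Av\ge0$ in $\Sigma$ and $v_{00}=v_{01}=v_{02}=0$. By the maximum principle, $v\ge0$ on $\Sigma$ and its neighbours. Moreover,
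\begin{equation}\label{eq:dec}
Nw=\Lambda_0w_{00}+\Lambda_1w_{01}+\Lambda_2w_{02}+Nv .
\end{equation}

\begin{lemma}\label{lem:v}
We have $Nv\le(x+y-1)_+\,v_{10}$. If $G$ is regular, then $Nv\le0$, with equality only if $v=0$ in $\Sigma$.
\end{lemma}

\begin{pf}
Expanding \eqref{eq:N} gives
\[
Nv=a_1v_{10}+a_2v_{20}+a_3v_{22}-xy(\tfrac32-y)v_{21}-y^2(\tfrac32-x)v_{12}-a_4(Av)_{11},
\]
where
\[
\begin{aligned}
a_1&=(2-y)\big[\tfrac y2-(1-x)(1-y)\big],&
2a_2&=(\tfrac12-x)(1-y)(2-y)-y(1-x)(\tfrac32-y),\\
2a_3&=y\big[(x-\tfrac12)(1-y)-(1-x)(\tfrac12-y)\big],&
2a_4&=y\big[(1-x)(2-y)+(2-x)(1-y)\big].
\end{aligned}
\]
We have $a_4\ge0$ and $4a_3\le xy(\frac32-y)$, and $v_{22}\le4v_{21}$ by \eqref{eq:step}. Hence $Nv\le a_1v_{10}+a_2v_{20}$. From $y\le\min\{x,\frac12\}$ we get
\[
a_1\le(x+y-1)_+,\qquad a_1+4a_2=(2-y)\big[\tfrac y2-x(1-y)\big]-y(1-x)(3-2y)\le0 .
\]
Since $0\le v_{20}\le4v_{10}$, the first assertion follows.

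At a regular point $x+y\le1$, so $a_1\le0$. The numbers $a_1$ and $a_2$ never vanish together: $a_1<0$ for $x<1/2$ and at $(x,y)=(1/2,0)$, while $a_2<0$ in all other cases. If $v\ne0$ in $\Sigma$, then $v>0$ there and $0<v_{20}<4v_{10}$. Thus $Nv<0$.
\end{pf}

\begin{lemma}\label{lem:poly}
\begin{itemize}
\item[(i)] If $G$ is regular, then $\Lambda_1<0$.
\item[(ii)] If $x\ge.3$ or $x\ge s/(1+s^2)$, then $\Lambda_2<0$.
\item[(iii)] If $x\le.3$, then $\Lambda_2+(\frac14-\frac56x)\Lambda_1<0$.
\item[(iv)] If $G$ is exceptional, then $\Lambda_0\ge.35$ and $\Lambda_1\le\min\{.115,\ .022+.31(x+s-1)\}$.
\end{itemize}
\end{lemma}

\begin{pf}
Put $t=1-x$. In the bound \eqref{eq:Lam} for $\Lambda_1$, the coefficient of $s^2$ is $-.007+.81t+.401t^2-1.204t^3\le.81t$. Therefore
\[
\Lambda_1\le q(t,s):=-.036-.135t+s(.466-.672t-1.794t^2)+.81ts^2,
\]
and $q$ is convex in $s$. We use twice that $t^3\ge.4t^2-.04t$.

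(i) Here $s\le t$ or $t\ge1/2$. By convexity it suffices to note that $q(t,0)<0$, that
\[
q(t,t)=-.036+.331t-.672t^2-.984t^3\le-.036+.371t-1.065t^2<0,
\]
and that $q(t,1)=.43+.003t-1.794t^2<0$ for $t\ge1/2$.

(ii) Write the bound as $-.06+.04x+s\,b_1(x)+s^2x\,b_2(x)$. On $[0,1]$, $b_1$ decreases and $b_2$ increases. For $x\ge.8$ we have $b_1\le-.23$ and $b_2\le.11$. For $.43\le x\le.8$ both are negative. For $.3\le x\le.43$ the bound is at most $-.042+.12s-.1s^2<0$.

It remains to treat $s/(1+s^2)\le x\le.3$. Then $s\le10x/9\le1/3$ and $b_2\le-.52$. The function $s\,b_1-.52xs^2$ increases for $s\le1/3$. Setting $s=10x/9$ gives $\Lambda_2\le-.06+.596x-1.6x^2<0$.

(iii) For $x\le.3$, \eqref{eq:Lam} gives
\[
4\Lambda_2+(1-\tfrac{10}3x)\Lambda_1\le(-.411+.865x-.45x^2)+sx(5.03-11.4x-2s).
\]
The last term is at most $x(5.03-11.4x)^2/8$. For $x\le.25$ the two terms are at most $-.22$ and $.21$. For $.25\le x\le.3$ they are at most $-.19$ and $.15$.

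(iv) We have $t\ge s^2/(1+s^2)\ge.6s-.105$, because
\[
s^2-(.6s-.105)(1+s^2)=.6(1-s)(s-.4)^2+(.009-.024s+.025s^2)>0 .
\]
So $0\le t<1/2$ and $t<s\le\bar s:=.175+5t/3$. By convexity and $q(t,t)<0$, the bounds for $\Lambda_1$ need only be checked at $s=\bar s$. There $q\le.0456+.549t-.961t^2-.74t^3$, whence
\[
q\le.0456+.579t-1.257t^2\le.115,\qquad q-.31(\bar s-t)\le-.0086+.3424t-.961t^2\le.022 .
\]
In the bound for $\Lambda_0$, the coefficient of $s^2$ is $.114-.497t-.348t^2+.731t^3\ge-.9t^2$. Using $s^2\le s$ we obtain
\[
\Lambda_0\ge.447+.501t-s(.470-.471t-.599t^2).
\]
The bracket is positive, and $s\le\bar s$ gives $\Lambda_0\ge.364-.2t+.88t^2\ge.35$.
\end{pf}

Next to an exceptional point, whose value may be negative, the following inequality replaces \eqref{eq:step}.

\begin{lemma}\label{lem:exc}
Let $w$ be admissible, and let $G$ be exceptional with $Bw(G)\ge0$. Then $w_{10}\ge\gamma w_{11}$ for $\gamma=1/200$, and also for $\gamma=\frac14-\frac56\xi$ whenever $x+s-1\le\xi\le.3$.
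\end{lemma}

\begin{pf}
Put $r=(\Lambda_1)_+/\Lambda_0$ and $a=(x+y-1)_+/\Lambda_0$. By \eqref{eq:dec} and Lemmas~\ref{lem:v} and~\ref{lem:poly}, $w_{00}\ge-rw_{01}-av_{10}$. For both choices of $\gamma$ we have $0\le\gamma\le1/4$. Lemma~\ref{lem:poly}(iv) and the bound $x+y-1\le\min\{\frac12,x+s-1\}$ give
\[
r\le.34-1.1\gamma,\qquad .302\,a\le1-4\gamma .
\]
Insert $w=v+\sum_kw_{0k}H^k$, and use the table together with $H^2_{11}\le4H^2_{10}$ and $v_{11}\le4v_{10}$. This yields
\[
w_{10}-\gamma w_{11}\ge\big[.1038-.3426\gamma-(.34-1.1\gamma)(.302-.1038\gamma)\big]w_{01}+(1-4\gamma-.302\,a)\,v_{10}.
\]
The square bracket is concave in $\gamma$ and positive at $\gamma=0$ and $\gamma=1/4$.
\end{pf}

\subsection{Liouville property}

\begin{lemma}\label{lem:smp}
Let $w$ be admissible and vanish at $z\in X'$. Suppose that $Bw\ge0$ at the ghost points within distance $2$ of $z$. Then $w=0$ in $\Omega_\infty$.
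\end{lemma}

\begin{pf}
The grid points with $\phi_\infty\le-n_1$ form a connected set with no exceptional neighbour. Every internal point is in this set or adjacent to it. By \eqref{eq:step}, it suffices to find one zero of $w$ in the set.

Let $z$ be internal. If it has no exceptional neighbour, then $w(z-e_1)=0$ and we are done. Otherwise $z=(1,0)$ in the coordinates of an exceptional point, and Lemma~\ref{lem:exc} gives $w_{11}=0$. The point $(1,1)$ has no exceptional neighbour, so the previous case applies.

Let $z$ be a regular ghost point. If $s=0$, there are no exceptional points and $Nw=-2(1-x)w_{10}+(\frac12-x)w_{20}$. Suppose that $w>0$ in $\Omega_\infty$. Then $Nw<0$: this is clear for $x\ge1/2$, and follows from $w_{20}<4w_{10}$ for $x<1/2$. So $w$ has an internal zero.

Now let $s>0$. We claim that $\Lambda_1w_{01}+\Lambda_2w_{02}\le0$, with equality only if $w_{01}=w_{02}=0$. This follows from Lemma~\ref{lem:poly}(i) and (ii), unless $x<.3$ and $x<s/(1+s^2)$. In that case $(0,1)$ is internal, and its only possible exceptional neighbour is $(-1,1)$. If that point is not exceptional, then $w_{01}\ge w_{02}/4$. If it is, its parameter $x'=x+(1-s)/(1+s^2)$ satisfies $x'+s-1\le x$, and Lemma~\ref{lem:exc} applies there with $\xi=x$. In both cases $w_{01}\ge(\frac14-\frac56x)w_{02}$, and the claim follows from Lemma~\ref{lem:poly}(i) and (iii).

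Since $w_{00}=0$ and $Nw\ge0$, identity \eqref{eq:dec} and Lemma~\ref{lem:v} force $w_{01}=w_{02}=0$ and $v=0$. Thus $w=0$ in $\Sigma$.
\end{pf}

\begin{theorem}\label{th:2D}
On every smooth bounded planar domain, the biquadratic Neumann scheme satisfies {\rm(L)}. It therefore admits a local ghost relaxation of positive type, for which the two-grid and W-cycle bounds of Theorem~\ref{th:mg} hold under the conditions on $\nu_1,\nu_2$ and the grids stated there.
\end{theorem}

\begin{pf}
Choose $z_0\in\R^2$ with $\phi_\infty(z_0)$ large. With $\varrho=|z-z_0|$, put
\[
\psi(z)=\sqrt{\log\varrho}+\varrho^{-3/2}\phi_\infty(z).
\]
Since $|\phi_\infty|\le\varrho$ on $\{\phi_\infty\le1\}$, we have $\psi\to\infty$ at infinity in $X_\infty$. Moreover,
\[
A\psi=\tfrac14\varrho^{-2}(\log\varrho)^{-3/2}+O(\varrho^{-5/2})\quad\text{in }\Omega_\infty,
\]
uniformly in $z_0$. Fix $z_0$ so that $A\psi>0$ in all of $\Omega_\infty$. At ghost points $B\psi=\varrho^{-3/2}+O(\varrho^{-2})$, which is positive outside a finite set.

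Let $w\ge0$ be a solution and let $\varepsilon>0$. The function $w+\varepsilon\psi$ attains its minimum over $X'$, and it is not constant in $\Omega_\infty$. By Lemma~\ref{lem:smp}, a minimum point lies within distance $2$ of that finite set. Letting $\varepsilon\to0$ shows that $w$ attains its infimum over $X'$. After subtracting this infimum, Lemma~\ref{lem:smp} gives $w=0$ in $\Omega_\infty$.

The equation at $G$ now involves only $w_{00},w_{01},w_{02}$. The coefficient of $w_{00}$ is
\[
\tfrac12(\tfrac32-x)(1-y)(2-y)+\tfrac s2(1-x)(2-x)(\tfrac32-y)>0 .
\]
If $s=0$, the other two coefficients vanish. If $s>0$, each grid column contains finitely many ghost points, and their equations form a triangular system. In both cases the ghost values vanish. Hence (L) holds, and Theorems~\ref{th:main} and~\ref{th:mg} apply.
\end{pf}

\section{Conclusions}\label{sec:concl}

For the Neumann problem for $u-\Delta u$ on smooth domains, we have characterized the consistent ghost-point schemes that can be smoothed, in the sense of \eqref{eq:S}, with one local ghost update per sweep. They are exactly the schemes that satisfy uniform Schauder estimates, and exactly those whose ghost equations can be brought to positive type by local row combinations. The deciding condition involves only half-space problems. With enough smoothing steps and a fine enough coarsest grid, it gives mesh-independent W-cycle convergence without extra boundary sweeps. It holds for the planar biquadratic scheme and, in every dimension, for the schemes of Remark~\ref{rem:scalar}.

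The stencil radius $K'$ and the thresholds $\nu_0$ and $h_0$ come from compactness arguments, and we have not estimated them. We have not shown that the scalar parameter of~\cite{CMS} suffices for the biquadratic scheme, nor that three sweeps attain the interior factor $0.119$. For the triquadratic scheme in three dimensions, and for other consistent Neumann closures, the analysis is reduced to property (L), which remains to be checked.

\end{document}
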